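\documentclass[11pt,twoside]{article}

\usepackage{a4wide}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bpr}{\noindent{\em Proof. }}
\newcommand{\epr}{\hfill$\square$\par\medskip}
\newcommand{\restate}[2]{\medskip\noindent{\bf #1\ }{\em #2}\par\medskip}

\def\Z{\mathbb{Z}}
\def\one{{\bf 1}}

\begin{document}

\title{\bf How Hard are Hypergraphic Degree Sequences?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deza, Levin, Meesum and Onn proved that recognizing the degree sequences of
$3$-hypergraphs is NP-complete. We strengthen this theorem and determine how much time the
problem requires under the Exponential Time Hypothesis. On sequences of length $n$ that
attain equality in the $\tau$-th member of a family of Erd\H{o}s--Gallai type inequalities,
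the problem is W[1]-hard, and its randomized time complexity is $n^{\Theta(\tau)}$.
For arbitrary sequences, with $m$ edges of any common size, we give a randomized algorithm
with exponential factor $2^{O(m^{1/3}\log m)}$, in which the power $1/3$ is optimal.
Finally, for each fixed edge size, we find in polynomial time a degree sequence whose
$\ell_1$-distance from the given sequence exceeds the minimum by only $O(\log n)$.
\end{abstract}

\section{Introduction}

A {\em $k$-hypergraph} on $[n]:=\{1,\dots,n\}$ is a set $H$ of $k$-subsets of $[n]$, called
edges. Its {\em degree sequence} is $d(H):=\sum_{T\in H}\one_T$, where $\one_T$ is the
indicator vector of $T$. We call $H$ a {\em realization} of $d(H)$. We study the following problem.

\medskip\noindent{\bf Degree Sequence Realization.}
Given $k$ and $d\in\Z_+^n$, decide whether some $k$-hypergraph realizes $d$, and if so, find one.

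\medskip
The number of edges of a realization is necessarily $m:={1\over k}\sum_i d_i$. For $k=2$ the
inequalities of Erd\H{o}s and Gallai \cite{EG} settle the decision problem. For $k=3$, and hence for every
fixed $k\geq3$, Deza, Levin, Meesum and Onn \cite{DLMO} proved it NP-complete, answering a
question from \cite{CKS}. Later work identified the ranges of degrees on which it stays
NP-complete \cite{LMMZ,MRZ}, and Brown and Mikl\'os \cite{BM} showed that it is fixed-parameter
tractable in $k$ and the number of distinct degrees.

Our aim is to replace NP-completeness by lower and upper bounds that match. A randomized
algorithm {\em solves} a search problem if it never outputs a false solution, and finds a solution
with probability at least $1/2$ when there is one. We use the Exponential Time Hypothesis (ETH)
in its randomized form: for some $\delta>0$, no bounded-error algorithm decides $3$-SAT
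in time $O(2^{\delta N})$. By the sparsification lemma \cite{IPZ}, we may take $N$ to be the total
number of variables and clauses. Our reductions are deterministic, so the lower bounds
also hold for deterministic algorithms under the deterministic ETH.

For $\tau\in[n]$, the degree sequence of every $3$-hypergraph satisfies the
Erd\H{o}s--Gallai type inequality
\begin{equation}\label{EG3}
2\sum_{i\leq\tau}d_i-\sum_{i>\tau}d_i\ \leq\ 6\binom{\tau}{3}+3\binom{\tau}{2}(n-\tau)\ ,
\end{equation}
since an edge with $j$ vertices in $[\tau]$ contributes $3(j-1)$ to the left side.
Call $d\in\Z_+^n$ {\em $\tau$-tight} if it satisfies (\ref{EG3}) with equality.
In Section 2 we prove the following strengthening of the theorem of \cite{DLMO}.

\begin{theorem}\label{hard}
Given $\tau$ and a $\tau$-tight $d\in\Z_+^n$, deciding whether some $3$-hypergraph realizes $d$
is NP-complete, and W[1]-hard with parameter $\tau$. Under ETH it cannot be done in time
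$f(\tau)\,n^{o(\tau)}$ for any function $f$.
\end{theorem}

The proof shows that the $0/1$ solutions of any system of $p$ equations with nonnegative integer
coefficients are in bijection with the realizations of a $(2p+4)$-tight sequence.
In Section 3 we show that the exponent in Theorem \ref{hard} has the right order.

\begin{theorem}\label{tight}
For $k=3$, the realization problem for $\tau$-tight sequences can be solved in randomized
time $n^{O(\tau)}$, after reading the input.
\end{theorem}

We then turn to arbitrary sequences and measure time by the number $m$ of edges to be found.
The integer program of \cite{BM} has one equation for each distinct degree, hence
$O(\sqrt m)$ equations for fixed $k$, and dynamic programming solves it in time
$2^{O(\sqrt m\log m)}$. We know of no earlier bound with a smaller power of $m$ in the exponent.
In Section 4 we show that the right power is $1/3$, for all $k\geq3$ at once.
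Throughout, $L$ denotes the length of the input.

\begin{theorem}\label{cube}
The realization problem, with $k$ part of the input, can be solved in randomized time
$2^{O(m^{1/3}\log m)}L^{O(1)}$. Under ETH it cannot be solved in time
$2^{o(m^{1/3})}L^{O(1)}$ for any fixed $k\geq3$.
\end{theorem}

The new part of Theorem \ref{cube} is the algorithm. We derive the lower bound from our own
construction, but it also follows by composing the reduction of \cite{DLMO} with the recent
linear-size reduction to $3$-partition in \cite[Lemma A.1]{Dha}. A factor $\log m$ remains
between the two exponents. For $k=3$ we obtain a similar result in terms of the maximum degree.

\begin{corollary}\label{maxdeg}
For $k=3$ and degrees at most $\Delta$, where $\Delta\geq2$, the realization problem can be solved in randomized
time $2^{O(\sqrt\Delta\log\Delta)}L^{O(1)}$. Under ETH it cannot be solved in time
$2^{o(\sqrt\Delta)}L^{O(1)}$.
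\end{corollary}

Finally, in Section 5, we show that the hardness disappears once a logarithmic total error is allowed.

\begin{theorem}\label{near}
Fix $k$. Given $d\in\Z_+^n$ with $\sum_i d_i=km$ for an integer $m\leq\binom nk$, one can find in deterministic
polynomial time a $k$-hypergraph $H$ with $m$ edges such that
$$\|d(H)-d\|_1\ \leq\ \min_{G}\|d(G)-d\|_1+2k\lceil\log_2n\rceil\ ,$$
where $G$ ranges over the $k$-hypergraphs on $[n]$ with $m$ edges.
\end{theorem}

In particular, if $d$ has a realization, then all but $O(\log n)$ vertices of $H$ have exactly
the prescribed degree.

\section{The complexity of deciding tight sequences}

In this section we prove Theorem \ref{hard}. We begin with the device used in \cite{DLMO},
following Liu \cite{Liu}, for confining all realizations to a face of the polytope of degree
sequences. We state it for vector weights and include the short proof.

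Give each vertex $i$ an integer vector $w(i)$, and put $w(T):=\sum_{i\in T}w(i)$.
Let $S_+$, $S_0$ and $S_-$ be the sets of triples $T$ for which $w(T)$ is lexicographically
positive, zero and lexicographically negative, respectively.

\begin{proposition}\label{face}
Let $g\in\Z_+^n$ satisfy $\sum_i g_iw(i)=0$. Then the realizations of $d:=g+d(S_+)$ are exactly
the hypergraphs $S_+\cup F$ with $F\subseteq S_0$ and $d(F)=g$.
\end{proposition}

\bpr
These hypergraphs realize $d$. Conversely, if $H$ realizes $d$, then
$\sum_{T\in H}w(T)=\sum_i d_iw(i)=\sum_{T\in S_+}w(T)$, and therefore
$$\sum_{T\in S_+\setminus H}w(T)+\sum_{T\in H\cap S_-}\big(-w(T)\big)\ =\ 0\ .$$
Every summand is lexicographically positive, so both sums are empty.
\epr

In \cite{DLMO} the set $S_0$ consists of the feasible triples of a $3$-partition instance.
We choose the weights differently, so that each triple in $S_0$ consists of one of a few
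{\em hubs} and an edge of one of several disjoint even cycles. Each cycle acts as a $0/1$
variable, and the hubs evaluate linear forms in these variables. The statement below, and the
use of cycles to copy a variable, are in the spirit of the universality theorem of De Loera and
Onn for line sums of $3$-way tables \cite{DO}. Here only vertex degrees can be prescribed, so all
unwanted triples have to be excluded by the weights.

\begin{theorem}\label{universal}
Let $M\in\Z_+^{p\times q}$ have entry sum $s$, and let $b\in\Z_+^p$ satisfy $\sum_r b_r\leq s$.
Put $\tau:=2p+4$ and $n:=\tau+4s+4q$. In time polynomial in $n$ one can construct a $\tau$-tight
$d\in\Z_+^n$ whose realizations by $3$-hypergraphs are in bijection with
$\{x\in\{0,1\}^q:Mx=b\}$.
\end{theorem}

\bpr
We describe the vertices together with a {\em position} $\phi$ in $\Z^4\times\Z^p$.
Let $e_1,\dots,e_p$ be the unit vectors of $\Z^p$ and let $e_0:=0$. The first $\tau$ vertices are
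the hubs $\alpha_0,\dots,\alpha_p,\beta_0,\dots,\beta_p,\gamma,\gamma'$, with the distinct positions
\begin{align*}
\phi(\alpha_r)&:=(1,0,0,0;\,e_r)\ , & \phi(\beta_r)&:=(0,1,0,0;\,-e_r)\ ,\\
\phi(\gamma)&:=(0,0,1,0;\,0)\ , & \phi(\gamma')&:=(0,0,0,1;\,0)\ .
\end{align*}
Consider column $j$ of $M$, and let $\ell$ be its sum. Choose a list $r_1,\dots,r_\ell$ in which
each $r\in[p]$ occurs $M_{r,j}$ times, and put $z_i:=e_{r_1}+\cdots+e_{r_i}$, with $z_0:=0$.
The column receives $4\ell+4$ vertices of its own; we suppress the index $j$ in their names.
Its {\em left} vertices are $u_i,u'_i$ for $0\leq i\leq\ell$, and its {\em right} vertices are
$v_i,v'_i$ for $1\leq i\leq\ell$ together with $y,y'$. Their positions are
\begin{align*}
\phi(u_i)&:=(i,-i,0,0;\,z_i)\ , & \phi(u'_i)&:=(i,-i,1,-1;\,z_i)\ ,\\
\phi(v_i)&:=(i,1-i,0,0;\,z_i)\ , & \phi(v'_i)&:=(i,1-i,1,-1;\,z_{i-1})\ ,\\
\phi(y)&:=(0,0,1,0;\,0)\ , & \phi(y')&:=(\ell,-\ell,1,0;\,z_\ell)\ .
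\end{align*}
This gives $n$ vertices in all. For a hub $h$, a left vertex $u$ of column $j$, and a right vertex $v$
of column $j$, define weights in $\Z\times\Z^q\times\Z^{4+p}$ by
$$w(h):=\big(2,\,0,\,\phi(h)\big)\ ,\qquad w(u):=\big(-1,\,\one_j,\,\phi(u)\big)\ ,\qquad
w(v):=\big(-1,\,-\one_j,\,-\phi(v)\big)\ ,$$
where $\one_j$ is the $j$th unit vector.

We now determine $S_0$. By the first component, a triple of weight zero contains exactly one hub $h$.
By the second, its other members are a left vertex $u$ and a right vertex $v$ of the same column.
The third says that $\phi(v)-\phi(u)=\phi(h)$, so the first four coordinates of $\phi(v)-\phi(u)$
form a unit vector. This excludes all pairs $\{u'_a,v_i\}$ and $\{u_a,v'_i\}$, for which coordinates
three and four are $\pm(1,-1)$. For the pairs $\{u_a,v_i\}$ and $\{u'_a,v'_i\}$ the four coordinates
are $(i-a,1-i+a,0,0)$, so $a\in\{i-1,i\}$. If $v$ is $y$ or $y'$, then coordinates three and four
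are $(1,0)$ or $(0,1)$, so the first two must vanish. Thus $y$ can be paired only with $u_0,u'_0$,
and $y'$ only with $u_\ell,u'_\ell$. For each remaining pair, $\phi(v)-\phi(u)$ is indeed the
position of a hub. Reading off these hubs, we find that $S_0$ is the union over all columns $j$ of
\begin{align*}
F_j^1&:=\big\{\{u_{i-1},v_i,\alpha_{r_i}\},\ \{u'_i,v'_i,\beta_{r_i}\}\ :\ i\in[\ell]\big\}
\ \cup\ \big\{\{u_\ell,y',\gamma\},\ \{u'_0,y,\gamma'\}\big\}\ ,\\
F_j^0&:=\big\{\{u_i,v_i,\beta_0\},\ \{u'_{i-1},v'_i,\alpha_0\}\ :\ i\in[\ell]\big\}
\ \cup\ \big\{\{u_0,y,\gamma\},\ \{u'_\ell,y',\gamma'\}\big\}\ .
\end{align*}
With the hubs removed, $F_j^1$ and $F_j^0$ are the two perfect matchings of the even cycle
$$y,\,u_0,\,v_1,\,u_1,\dots,v_\ell,\,u_\ell,\,y',\,u'_\ell,\,v'_\ell,\dots,u'_1,\,v'_1,\,u'_0,\,y\ .$$
Hence the subsets of $S_0$ in which every non-hub has degree one are precisely the sets
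$F(x):=\bigcup_jF_j^{x_j}$ with $x\in\{0,1\}^q$, and these sets are distinct.
In $F(x)$, the hubs $\alpha_r,\beta_r$ have degree $(Mx)_r$ for $r\in[p]$, the hubs
$\alpha_0,\beta_0$ have degree $s-\sum_r(Mx)_r$, and $\gamma,\gamma'$ have degree $q$.

Let $g$ equal $1$ on the non-hubs, $b_r$ on $\alpha_r,\beta_r$ for $r\in[p]$,
$s-\sum_rb_r$ on $\alpha_0,\beta_0$, and $q$ on $\gamma,\gamma'$.
Then $F\subseteq S_0$ satisfies $d(F)=g$ if and only if $F=F(x)$ with $Mx=b$.
The vector $w(\alpha_r)+w(\beta_r)$ is the same for $r=0,\dots,p$, so $\sum_ig_iw(i)$ does not depend
on $b$. For $b=0$ we have $g=d(F(0))$ with $F(0)\subseteq S_0$, so this sum is zero.
Proposition \ref{face} now gives the required bijection for $d:=g+d(S_+)$, and this vector
can be computed by inspecting all triples.

Finally, the left side of (\ref{EG3}) is the first coordinate of
$\sum_id_iw(i)=\sum_{T\in S_+}w(T)$. The set $S_+$ contains every triple with at least two hubs and no
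triple without a hub. So $d$ is $\tau$-tight.
\epr

The next lemma trades the size of $\tau$ against the length of the sequence.

\begin{lemma}\label{sat}
Given a $3$-SAT formula with $N$ variables and clauses in total, and $p\in[N]$, one can construct
a $(2p+4)$-tight sequence of length $n=O(p\,7^{N/p})$, in time $(p\,7^{N/p})^{O(1)}$, which is
realized by a $3$-hypergraph if and only if the formula is satisfiable.
\end{lemma}

\bpr
Introduce a $0/1$ unknown $x_\lambda$ for each literal $\lambda$, and two unknowns
$\sigma_C,\sigma'_C$ for each clause $C$. Impose the $N$ equations
$$x_\lambda+x_{\neg\lambda}=1\quad\mbox{for each variable }\lambda\ ,\qquad
\sum_{\lambda\in C}x_\lambda+\sigma_C+2\sigma'_C=4\quad\mbox{for each clause }C\ .$$
They have a $0/1$ solution exactly when the formula is satisfiable. On $0/1$ points, both sides of every
equation lie in $\{0,\dots,6\}$. Divide the equations into $p$ groups of size at most
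$\lceil N/p\rceil$, and replace each group by the sum of its members multiplied by $1,7,7^2,\dots$ in turn.
Expansions in base $7$ are unique, so the $0/1$ solutions do not change. The resulting system
has entry sum $s\leq p\,7^{\lceil N/p\rceil}$, at most $s$ columns, and right-hand sides
summing to at most $s$. Apply Theorem \ref{universal}.
\epr

We are ready to prove the hardness theorem.

\restate{Theorem \ref{hard}}{Given $\tau$ and a $\tau$-tight $d\in\Z_+^n$, deciding whether some
$3$-hypergraph realizes $d$ is NP-complete, and W[1]-hard with parameter $\tau$. Under ETH it cannot
be done in time $f(\tau)\,n^{o(\tau)}$ for any function $f$.}

\bpr
A realization is a certificate of polynomial size, and Lemma \ref{sat} with $p=N$ gives NP-hardness.

Suppose that time $f(\tau)n^{o(\tau)}$ suffices, and let $\epsilon>0$. For a sufficiently large constant
$p$, the construction of Lemma \ref{sat} takes time $O(2^{\epsilon N})$, and its output is decided
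in time $O(n^{\epsilon(2p+4)})=O(7^{6\epsilon N})$. As $\epsilon$ is arbitrary, this contradicts ETH.

For W[1]-hardness we reduce from the multicolored clique problem, which is W[1]-hard with parameter
$\kappa$, see \cite{Cyg}. It asks whether a graph on $[\nu]=V_1\uplus\cdots\uplus V_\kappa$
has a clique with one vertex in each class. Let $E_{ij}=E_{ji}$ be the set of edges between $V_i$ and $V_j$,
and let $v_i(e)$ be the end of $e\in E_{ij}$ in $V_i$. Take a $0/1$ unknown for each vertex and each edge between
classes, and for all $i\neq j$ impose
$$\sum_{v\in V_i}x_v=1\ ,\qquad\sum_{e\in E_{ij}}x_e=1\ ,\qquad
\sum_{v\in V_i}v\,x_v+\sum_{e\in E_{ij}}\big(\nu-v_i(e)\big)x_e=\nu\ .$$
These equations select one vertex in each class and one edge between each pair of classes, and force the
selected edges to join the selected vertices. There are $O(\kappa^2)$ equations, and their entry sum
$s$ is polynomial in $\nu$. If the right-hand sides sum to more than $s$, there is no clique.
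Otherwise Theorem \ref{universal} gives, in polynomial time, an equivalent $\tau$-tight sequence with
$\tau=O(\kappa^2)$.
\epr

\section{Tight sequences and exact matchings}

Both of our exact algorithms reduce the problem to a matching problem with one additional equation.
We use the following theorem of Mulmuley, Vazirani and Vazirani \cite{MVV}: given a graph with red and
blue edges and an integer $r$, a perfect matching with exactly $r$ red edges can be found, if there is one,
in randomized polynomial time. The next proposition follows from it by a construction going back to Tutte
\cite{Tut}. Matching programs with additional rows are studied in general by Lassota and Ligthart
\cite{LL}. We prove the version that we need.

\begin{proposition}\label{matching}
Let $A\in\{0,\pm1\}^{R\times Q}$ have at most two nonzero entries in each column, and let
$a\in\Z^R$, $c\in\Z^Q$ and $c_0\in\Z$. The problem of finding $x\in\{0,1\}^Q$ with $Ax=a$ and $cx=c_0$
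can be solved in randomized time polynomial in the input length and $\|c\|_\infty$.
\end{proposition}

\bpr
Append two $0/1$ rows to $A$ so that every column has exactly two nonzero entries, and try all
$(Q+1)^2$ possible right-hand sides for them. So assume that $A$ has this property.

To each nonzero entry $A_{i,j}$ attach the {\em literal} $x_j$ if $A_{i,j}=1$, and $1-x_j$ if
$A_{i,j}=-1$. Row $i$ says that exactly $a'_i$ of its literals equal $1$, where $a'_i$ is $a_i$ plus the number
of negative entries in the row. We may assume $0\leq a'_i\leq Q$. Build a graph with one node, called a
{\em port}, for each nonzero entry. For each row $i$, add $a'_i$ {\em row nodes} adjacent to all ports of
that row. If the two entries of a column have the same sign, join its two ports by an edge. Otherwise,
join both ports to a new node.

Given a perfect matching, set a literal to $1$ if its port is matched to a row node, and to $0$ otherwise.
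The two literals of a column then agree when the signs agree, and differ when the signs differ.
So they define a vector $x\in\{0,1\}^Q$, and $Ax=a$. Every $0/1$ solution arises in this way.
Moreover, for each $j$, either $x_j$ or $1-x_j$ is the indicator of a fixed edge added for column $j$.
Thus $cx=c_0$ prescribes the total weight of the matching, for suitable integer edge weights of absolute value at most
$\|c\|_\infty$.

All perfect matchings have the same size, so we may add $\|c\|_\infty$ to every weight and adjust the target.
Now replace each edge of weight $\omega\geq0$ by a path with $2\omega+1$ edges. Color $\omega$ of its
$\omega+1$ odd-numbered edges red and all its other edges blue. Perfect matchings of the old and new graphs
correspond, with weight becoming the number of red edges, so the theorem of \cite{MVV} applies.
\epr

To merge several equations into one, we use the following fact. If $\rho_1,\dots,\rho_p$ are integers of absolute value
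less than an integer $B$, then
\begin{equation}\label{digits}
\sum_{i=1}^pB^{i-1}\rho_i=0\quad\Longleftrightarrow\quad\rho_1=\cdots=\rho_p=0\ .
\end{equation}
Indeed, if the sum is zero, then the first nonzero $\rho_i$ would have to be divisible by $B$.

\restate{Theorem \ref{tight}}{For $k=3$, the realization problem for $\tau$-tight sequences can be
solved in randomized time $n^{O(\tau)}$, after reading the input.}

\bpr
We may assume that $d_i<n^2$ for all $i$. Equality in (\ref{EG3}) forces every edge of a realization to
meet $[\tau]$. Take a $0/1$ unknown $x_T$ for each triple $T$ that meets $[\tau]$, and consider the system
$\sum_Tx_T\one_T=d$. Each column has at most two nonzero entries in the rows $i>\tau$. By (\ref{digits})
with $B=n^2$, the first $\tau$ rows are equivalent to one equation with coefficients at most $n^{2\tau}$.
Apply Proposition \ref{matching}.
\epr

By trying every $\tau$-subset of $[n]$ in place of $[\tau]$, the same algorithm finds, for any $d$ and in
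time $n^{O(\tau)}$, a realization having a vertex cover of size $\tau$, if there is one.
Theorem \ref{hard} shows that the order of this exponent is optimal as well.

\section{Arbitrary sequences and shifted hypergraphs}

Here we prove Theorem \ref{cube}. The realizations of an arbitrary sequence need not have small vertex covers.
We therefore search for a different hypergraph, whose degree sequence dominates $d$, and convert it to a
realization afterwards. For a vector $v$, write $v[j]:=v_1+\cdots+v_j$, with $v[0]:=0$.

The case $E=0$ of the following proposition is the known fact that degree sequences are closed downward in
the dominance order; see \cite{KR}, and the hinge flips in \cite{BM}. The case $E>0$ is used in Section 5.

\begin{proposition}\label{transfer}
Let $d\in\Z_+^n$ satisfy $d_1\geq\cdots\geq d_n$ and $\sum_id_i=km$, and let $E\geq0$.
Given a $k$-hypergraph $G$ with $m$ edges and $d(G)[j]\geq d[j]-E$ for all $j$, one can find, in time
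polynomial in $n$ and $m$, a $k$-hypergraph $H$ with $m$ edges and $\|d(H)-d\|_1\leq2E$.
\end{proposition}

\bpr
Put $\eta:=d(G)-d$. Suppose that $\eta_i>0>\eta_j$ for some $i<j$. Choose such a pair with $j-i$ smallest, so
that $\eta_l=0$ for $i<l<j$. Since $d(G)_i>d_i\geq d_j>d(G)_j$, more edges contain $i$ but not $j$ than
contain $j$ but not $i$. So there is an edge $T$ with $i\in T$ and $j\notin T$ such that
$T':=(T\setminus\{i\})\cup\{j\}$ is not an edge. Replace $T$ by $T'$. This lowers $\eta[l]$ by one for
$i\leq l<j$ and leaves the other partial sums unchanged. Before the step these sums were
$\eta[l]=\eta[i-1]+\eta_i\geq-E+1$, so the hypothesis is preserved.

Each step lowers $\|\eta\|_1$ by two, so after at most $km$ steps all negative entries of $\eta$ precede all
positive ones. The sum of the negative entries is then a partial sum of $\eta$, and hence at least $-E$.
Since $\eta[n]=0$, we get $\|\eta\|_1\leq2E$.
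\epr

The next lemma is the source of the cube root. Let $t$ be the least positive integer with $\binom t3>m$, so that
$t=O(m^{1/3})$, and put
$$K:=[k]\ ,\qquad U:=\{k-t+1,\dots,k+t\}\cap[n]\ .$$
Call a $k$-set $T$ {\em shallow} if the vector $\one_T-\one_K$ has at most two nonzero entries outside $U$.
Note that $|U|\leq2t$ whatever the value of $k$. There are at most $4^t(n+1)^2$ shallow sets, and they
can be listed by running over their symmetric differences with $K$.

\begin{lemma}\label{shallow}
If $d$ is realized by a $k$-hypergraph with $m$ edges, then there is a $k$-hypergraph $G$ with $m$ edges,
all of them shallow, such that $d(G)[j]\geq d[j]$ for all $j$.
\end{lemma}

\bpr
Among the $k$-hypergraphs $G$ with $m$ edges and $d(G)[j]\geq d[j]$ for all $j$, choose one that maximizes
$\sum_jd(G)[j]$. For $k$-sets, write $T'\succeq T$ if $|T'\cap[j]|\geq|T\cap[j]|$ for all $j$.
Then $G$ is {\em shifted}, meaning that $T\in G$ and $T'\succeq T$ imply $T'\in G$. Indeed, otherwise we could
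replace $T$ by $T'$ and increase the sum. So it suffices to show that, for each $T$ that is not shallow, at
least $\binom t3>m$ sets $T'$ satisfy $T'\succeq T$.

Encode a $k$-set $T$ by the pair
$$I:=\{k+1-v\ :\ v\in K\setminus T\}\subseteq[k]\ ,\qquad J:=\{v-k\ :\ v\in T\setminus K\}\subseteq[n-k]\ .$$
This is a bijection between $k$-sets and pairs of such subsets with $|I|=|J|$. For $u\geq0$ in the relevant ranges,
$$|T\cap[k-u]|=k-u-|\{i\in I:i>u\}|\ ,\qquad|T\cap[k+u]|=k-|\{j\in J:j>u\}|\ .$$
Thus the set encoded by $(I',J')$ satisfies $T'\succeq T$ if and only if, for every $u\geq0$, the set $I'$ has
no more elements above $u$ than $I$ does, and $J'$ has no more elements above $u$ than $J$ does.

Suppose that $T$ is not shallow. Then the numbers of elements above $t$ in $I$ and in $J$ add up to at least
three. The criterion just given is symmetric in $I$ and $J$, so we may assume that $J$ has at least two such elements.

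If $J$ has at least three elements above $t$, then $|I|=|J|\geq3$, so $I$ has at least $3-u$ elements above each $u$.
The criterion then holds for $I'=\{1,2,3\}$ and every $3$-subset $J'$ of $[t]$. This gives $\binom t3$ sets.

Otherwise, $J$ has exactly two elements above $t$, the set $I$ has at least one, and $|I|=|J|\geq2$.
The criterion then holds for $I'=\{1,i\}$ with $2\leq i\leq t$ and every $2$-subset $J'$ of $[t]$.
This gives $(t-1)\binom t2\geq\binom t3$ sets.

In both cases $\max I'\leq\max I$ and $\max J'\leq\max J$, so all these pairs do encode $k$-subsets of $[n]$.
\epr

Outside $U$, the vectors $\one_T-\one_K$ of shallow sets have the form required in Proposition \ref{matching}.
The dominance conditions can be put in the same form, by expressing their slacks as a flow along the
path $1,2,\dots,n$. This yields the algorithm.

\restate{Theorem \ref{cube}}{The realization problem, with $k$ part of the input, can be solved in
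randomized time $2^{O(m^{1/3}\log m)}L^{O(1)}$. Under ETH it cannot be solved in time
$2^{o(m^{1/3})}L^{O(1)}$ for any fixed $k\geq3$.}

\bpr
We first bound $k$ and $n$ in terms of $m$. Reject if $m$ is not an integer or some $d_i$ exceeds $m$.
The case $m\leq1$ is then trivial, so let $m\geq2$. Delete the vertices of degree $0$. A vertex of degree $m$
lies in every edge of every realization, so delete it and decrease $k$ by one; it is put back into all edges
at the end. If $k$ drops to zero, reject, since the edges must be distinct. Otherwise, after sorting,
$$m-1\geq d_1\geq\cdots\geq d_n\geq1\ ,\qquad\mbox{and hence}\qquad k<n\leq km\ .$$
If $k\geq m$, let $G$ consist of any $m$ distinct $k$-subsets of $[k+1]$. Each vertex of $[k+1]$ has degree at least
$m-1$ in $G$, so $d(G)[j]\geq d[j]$ for $j\leq k+1$, while $d(G)[j]=km$ for larger $j$.
Proposition \ref{transfer} with $E=0$ then gives a realization. So we may assume that $k<m$ and $n<m^2$.

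By Lemma \ref{shallow} and Proposition \ref{transfer}, it is enough to search for a set $G$ of $m$ shallow
edges with $d(G)[j]\geq d[j]$ for all $j$. Take a $0/1$ unknown $x_T$ for each shallow $T$.
For each $j\in[n-1]$ take $km$ further $0/1$ unknowns, and let $y_j$ denote their sum. The total number of unknowns is
$Q\leq4^t(n+1)^2+nkm$. Consider the system
\begin{eqnarray}
\sum_Tx_T&=&m\ ,\label{count}\\
\sum_Tx_T(\one_T-\one_K)-\sum_{j=1}^{n-1}y_j(\one_j-\one_{j+1})&=&d-m\one_K\ .\label{flow}
\end{eqnarray}
Let $G:=\{T:x_T=1\}$. Given (\ref{count}), taking partial sums shows that (\ref{flow}) is equivalent to
$y_j=d(G)[j]-d[j]$ for all $j<n$. These differences never exceed $km$. So the solutions of the system
describe exactly the hypergraphs that we seek.

In the rows of (\ref{flow}) outside $U$, every column has entries in $\{0,\pm1\}$, at most two of them nonzero.
It remains to merge (\ref{count}) and the $p:=|U|\leq2t$ other rows into one equation. Let $\rho_0$ be the left side
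of (\ref{count}) minus its right side, and define $\rho_1,\dots,\rho_p$ similarly for the rows in $U$.
At every $0/1$ point we have $|\rho_i|\leq Q+m$. If $\rho_0=0$, a much better bound holds: the residual of row
$v$ is then $d(G)_v-d_v-y_v+y_{v-1}$, with $y_0=y_n=0$, so its absolute value is less than $B:=(k+1)m+1$.
Put $W:=(Q+m)B^p$, and consider the equation
\begin{equation}\label{merged}
(W+1)\rho_0+\sum_{i=1}^pB^{i-1}\rho_i\ =\ 0\ .
\end{equation}
The sum over $i$ has absolute value at most $W$, so (\ref{merged}) forces $\rho_0=0$. By (\ref{digits}) it then
forces $\rho_1=\cdots=\rho_p=0$. The converse is clear. Now $Q$ and all the coefficients of (\ref{merged}) are bounded by
$m^{O(t)}$. So Proposition \ref{matching} solves the system in time $m^{O(t)}=2^{O(m^{1/3}\log m)}$.

For the lower bound, apply Lemma \ref{sat} with $p=N$. It gives an instance with $k=3$ and $n=O(N)$, and we may
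assume that $m\leq\binom n3$, since otherwise there is no realization. As in \cite{DLMO}, adding $k-3$ vertices of degree $m$
gives an equivalent instance for any fixed $k\geq3$, with the same $m$. Since $m^{1/3}=O(N)$, an algorithm
with running time $2^{o(m^{1/3})}L^{O(1)}$ would decide $3$-SAT in time $2^{o(N)}$.
\epr

\restate{Corollary \ref{maxdeg}}{For $k=3$ and degrees at most $\Delta$, where $\Delta\geq2$, the realization problem can be
solved in randomized time $2^{O(\sqrt\Delta\log\Delta)}L^{O(1)}$. Under ETH it cannot be solved in time
$2^{o(\sqrt\Delta)}L^{O(1)}$.}

\bpr
We may assume that $d$ is nonincreasing and that $m$ is an integer with $1\leq m\leq\binom n3$. Let $r$ be the largest
integer with $\binom r3\leq m$. If $\binom{r-1}2<\Delta$, then $m=O(\Delta^{3/2})$ and Theorem \ref{cube} applies.
Otherwise, let $G$ consist of all triples in $[r]$ and $m-\binom r3$ further triples in $[r+1]$.
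Then $d(G)[j]\geq j\Delta\geq d[j]$ for $j\leq r$, and $d(G)[j]=3m$ for $j>r$. So Proposition \ref{transfer}
gives a realization in polynomial time. The lower bound follows from Lemma \ref{sat} with $p=N$, since only
degrees below $n^2=O(N^2)$ need be considered.
\epr

We close this section with two remarks. First, we do not know whether the factor $\log m$ in Theorem \ref{cube} can be
removed. It arises from handling $O(t)$ additional equations in time $m^{O(t)}$. By Theorem \ref{hard}
and the proof of Theorem \ref{tight}, under ETH no general method handles $t$ such equations in time
$2^{O(t)}$ times a polynomial.

Second, under ETH the cube root does not extend to the problem, also posed in \cite{DLMO}, of optimizing $\sum_if_i(d_i)$
over degree sequences for arbitrary functions $f_i$. Onn \cite{Onn} reduces exact cover by $3$-sets, with $N$
elements and sets in total, to this problem for graphs on $N$ vertices. Exact cover requires time
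$2^{\Omega(N)}$ under ETH \cite{Kus}, and one can try every $m\leq\binom N2$. So time $2^{o(\sqrt m)}L^{O(1)}$ does
not suffice for optimization, already for $k=2$.

\section{Nearest degree sequences}

In this section we prove Theorem \ref{near}. By Proposition \ref{transfer}, it is enough to round a fractional
solution so that the partial sums of its degrees change little. The rounding that we use is the standard halving argument
for bin packing and for the discrepancy of permutations; see Karmarkar and Karp \cite{KK}, Bohus \cite{Boh}, and
Eisenbrand, P\'alv\"olgyi and Rothvo{\ss} \cite{EPR}. For a vector $x$ indexed by the $k$-subsets of $[n]$,
write $d(x):=\sum_Tx_T\one_T$.

\begin{proposition}\label{round}
Fix $k$. Given a rational $x$ with $0\leq x_T\leq1$ for all $T$ and $\sum_Tx_T=m\in\Z$, one can find in polynomial
time a $k$-hypergraph $G$ with $m$ edges such that $|d(G)[j]-d(x)[j]|\leq k\lceil\log_2n\rceil$ for all $j$.
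\end{proposition}

\bpr
Replace $x$ by a vertex of the polytope $\{x':0\leq x'\leq1,\ d(x')=d(x)\}$. Then at most $n$ coordinates
of $x$ are fractional, and the coordinate sum is still $m$.

Suppose that $s\geq2$ coordinates are fractional. List the $ks$ pairs $(v,T)$ with $v\in T$ and $x_T$
fractional, in nondecreasing order of $v$. Cut the list into $\lceil s/2\rceil$ consecutive blocks of at most $2k$
pairs each. Consider the polytope of all $x'$ with $0\leq x'\leq1$ that agree with $x$ on its integer coordinates and
satisfy
$$\sum_{(v,T)\in P}(x'_T-x_T)\ =\ 0\qquad\mbox{for every block }P\ .$$
It contains $x$. Any vertex $x'$ of it has at most $\lceil s/2\rceil$ fractional coordinates, and adding the block
equations shows that $\sum_Tx'_T=m$. The difference $d(x')[j]-d(x)[j]$ is the sum of $x'_T-x_T$ over an initial
segment of the list. Whole blocks contribute zero. At most one block is split, its two parts have opposite sums,
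and one of them has at most $k$ pairs. So the difference has absolute value at most $k$.

Replace $x$ by $x'$ and repeat. After at most $\lceil\log_2n\rceil$ rounds at most one coordinate is fractional,
and hence none is, since the sum is an integer. The final vector is the indicator of the required $G$.
Each round multiplies a common denominator of $x$ by a subdeterminant of a matrix with entries in
$\{0,\dots,k\}$ and at most $n$ rows, so all numbers have polynomial bit size.
\epr

\restate{Theorem \ref{near}}{Fix $k$. Given $d\in\Z_+^n$ with $\sum_i d_i=km$ for an integer $m\leq\binom nk$, one can find in
deterministic polynomial time a $k$-hypergraph $H$ with $m$ edges such that
$$\|d(H)-d\|_1\ \leq\ \min_{G}\|d(G)-d\|_1+2k\lceil\log_2n\rceil\ ,$$
where $G$ ranges over the $k$-hypergraphs on $[n]$ with $m$ edges.}

\bpr
Sort $d$ so that it is nonincreasing, and let $(x,E)$ be an optimal solution of the linear program
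$$\min\Big\{E\ :\ E\geq0,\ \ 0\leq x\leq1,\ \ \sum_Tx_T=m,\ \ d(x)[j]\geq d[j]-E\ \mbox{ for all }j\Big\}\ .$$
Let $G^*$ attain the minimum $D$ in the theorem. The entries of $d(G^*)-d$ sum to zero, so each of its partial sums
is at least $-D/2$. Hence $E\leq D/2$. Proposition \ref{round} turns $x$ into a hypergraph $G$ with $m$ edges and
$d(G)[j]\geq d[j]-D/2-k\lceil\log_2n\rceil$ for all $j$. Proposition \ref{transfer} then gives $H$ with
$\|d(H)-d\|_1\leq D+2k\lceil\log_2n\rceil$.
\epr

Liu \cite{Liu} showed that for $k\geq3$ the convex hull of the degree sequences can contain integer points, with
coordinate sum divisible by $k$, that are not degree sequences. For such a point the linear program above has value zero, so
the point lies within $\ell_1$-distance $2k\lceil\log_2n\rceil$ of a degree sequence.
We do not know whether the logarithm, here or in Theorem \ref{near}, can be replaced by a constant.
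For bin packing, a negative answer to the corresponding questions was recently announced in \cite{OAI}.

\end{document}
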